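# The Universal Distribution Is Complete for Learning Under All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Vitányi proved that a concept class is polynomially learnable under the universal distribution $\mathbf m$ iff it is polynomially learnable under every simple distribution, provided the examples come from $\mathbf m$. We remove the restriction to simple distributions. If an algorithm learns a recursively enumerable class under $\mathbf m$, then the same algorithm learns it under *every* distribution $P$, from a training distribution that depends on $P$ but not on the target. The loss in accuracy is a constant factor, independent of $P$. Conversely, a class that can be learned in polynomial time with such training distributions is polynomially learnable under $\mathbf m$. This gives an exact characterization of learnability under $\mathbf m$ that makes no reference to Kolmogorov complexity. We use it to learn classes that embed in halfspaces, even when the embedding is not efficiently computable. Finally, we construct a computable distribution under which exactly the same polynomial space classes are learnable as under $\mathbf m$. It takes exponential space to compute, which is optimal if one-way functions exist.

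## 1. Introduction

In Valiant's model [V], a learner must succeed under every distribution, and its examples come from the distribution under which it is tested. Li and Vitányi [LV1] changed both requirements. They test only under simple distributions, and they train on the universal distribution $\mathbf m$. Their completeness theorem [LV1, Theorem 1] concerns distributions dominated by an enumerable distribution with a description of logarithmic length. It says that a class polynomially learnable under $\mathbf m$ is polynomially learnable under each of these, from examples drawn from $\mathbf m$. The theorem leaves three gaps.

(1) It says nothing about distributions without a short description. Its proof loses a factor in accuracy that is exponential in the description length.

(2) It does not say which classes are learnable under $\mathbf m$. Later work added particular families, such as simple decision lists [CB] and automata of logarithmic complexity [PH]. Conditioning $\mathbf m$ on the target concept gives a different model [DDG], which is related to the original one in [CG].

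(3) The distribution $\mathbf m$ is not computable. The time-bounded versions in [LV1] are computable, but are not shown there to have the same learnable classes as $\mathbf m$.

### 1.1. A Stronger Completeness Property

We address all three gaps for classes whose representations can be recursively enumerated. These include the usual syntactic classes. They also include classes defined by an upper bound on Kolmogorov complexity, such as the $\log n$-DNF and simple DNF of [LV1].

Suppose an algorithm $A$ learns such a class under $\mathbf m$. We prove that there is a constant $\kappa$ with the following property. For every distribution $P$, on strings of any fixed length, there is a distribution $Q\ge P/\kappa$ under which $A$ learns. So $A$ learns under $P$ when trained on $Q$, at a cost that does not depend on the complexity of $P$.

The training distribution must depend on $P$. A fixed $Q$ gives some $x\in\{0,1\}^n$ probability at most $2^{-n}$. If $P$ is concentrated on $x$, the learner must tell the concept $\{x\}$ from the empty concept, and polynomially many examples from $Q$ cannot do this.

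Medvedev et al. [MACMVS] recently introduced *DS-PAC learning*, where the training distribution may depend on the test distribution but not on the target. They relate it to learning with membership queries. Our theorem and its converse show that, for enumerable classes on the Boolean cube, noise-free DS-PAC learnability is the same as learnability under the single distribution $\mathbf m$. The lifting theorems of [BLMT, BLST] also pass from special distributions to general ones. They train on the test distribution itself, and their cost grows with its complexity.

Several ideas are borrowed. That the first worst case has a short description is the argument by which Li and Vitányi equated average and worst-case running time [LV2]. Miltersen [M] studied computable distributions with that property. Information is coded into a training distribution in [MACMVS], and polynomials are recovered from mixed data in [ALRS, Su]. Karchmer [Ka] uses random concepts to obtain efficient average-case learners from communication protocols. Other debts are noted where they arise.

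### 1.2. Basic Definitions

Throughout, $n\ge2$ and $X_n=\{0,1\}^n$. Inequalities between distributions are pointwise. The parameters $\varepsilon,\delta$ are reciprocals of integers greater than one.

(1) A *concept class* $C$ consists of a total recursive evaluation map $(n,r,x)\mapsto c_{n,r}(x)\in\{0,1\}$ and a set of *admissible* pairs $(n,r)$. Here $x\in X_n$, and the representation $r$ is a binary string. Put
$$C_{n,s}=\{c_{n,r}:(n,r)\text{ admissible},\ |r|\le s\},$$
so that $|C_{n,s}|<2^{s+1}$. The class is *enumerable* if the admissible pairs are recursively enumerable.

(2) A *polynomial learner* is a probabilistic algorithm that receives $n,s,\varepsilon,\delta$, draws examples $(x,c(x))$, and outputs a circuit $h$. Every run takes time polynomial in $n,s,1/\varepsilon,1/\delta$.

(3) Let $P,Q$ be distributions on $X_n$. A learner *learns $C$ under $P$ from $Q$* if, for all $s,\varepsilon,\delta$ and all $c\in C_{n,s}$,
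$$\Pr[P(h\ne c)>\varepsilon]\le\delta$$
when the example points are drawn independently from $Q$. If $P=Q$, we say that it *learns $C$ under $Q$*.

(4) The class is *polynomially learnable under* a family $D=(D_n)$ if one polynomial learner learns it under $D_n$ for every $n$.

**Remark.** Any function can be learned under any $Q$ by *memorizing* $N=2^n/(\varepsilon\delta)$ examples. The expected unseen mass is $\sum_xQ(x)(1-Q(x))^N\le2^n/N=\varepsilon\delta$, so Markov's inequality applies.

### 1.3. Outline

Section 2.1 proves completeness for all distributions (Theorem 1). Section 2.2 proves the converse and the characterization (Theorem 2), and Section 2.3 applies them. Section 2.4 shows that enumerability is needed, and that queries cannot replace the choice of training distribution. Section 3 replaces $\mathbf m$ by a computable distribution. Only the negative results in Theorems 4(ii) and 6 use an unproved assumption.

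## 2. Arbitrary Distributions

**Notation.** A nonnegative function is *enumerable* if it is the limit of a nondecreasing recursive sequence of nonnegative rational functions. Consider the enumerable functions $\nu(x\mid y)$ of two strings with $\sum_x\nu(x\mid y)\le1$ for all $y$. Among them is a universal one, $\mathbf m(x\mid y)$: for each such $\nu$ there is an $a>0$ with $\mathbf m(x\mid y)\ge a\,\nu(x\mid y)$ for all $x,y$; see [LV3]. Fix any such $\mathbf m$. For $x\in X_n$ put
$$\mathbf m_{n,y}(x)=\frac{\mathbf m(x\mid y)}{\mathbf m(X_n\mid y)}.$$
We omit $y$ when it is empty. Thus $\mathbf m_n$ is the distribution $\mathbf m(\cdot\mid D)$ of [LV1] for $D=X_n$. Learning under $\mathbf m$ means learning under the family $(\mathbf m_n)$.

**Lemma 1.** *(i) There is an integer $b$ with $\mathbf m(X_n\mid y)\ge1/(bn^2)$ for all $n,y$.*

*(ii) Let $\nu(x\mid n,y)$ be enumerable, with $\sum_{x\in X_n}\nu(x\mid n,y)\le1$. There is an $a>0$ such that $\mathbf m_{n,y}\ge a\,\nu(\cdot\mid n,y)$ for all $n,y$.*

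**Proof.** Write $n=|x|$. For (i), apply universality to $2^{-n}/n^2$. For (ii), apply it to $\mathbf m(X_n\mid y)\,\nu(x\mid n,y)$. Both functions are enumerable and sum to at most one over all $x$ of length at least two. □

### 2.1. Distribution-Independent Learning

**Theorem 1.** *Let $C$ be enumerable, and let the polynomial learner $A$ learn $C$ under $\mathbf m$. There is an integer $\kappa$ such that, for every $n$ and every distribution $P$ on $X_n$, there is a distribution $Q$ on $X_n$ satisfying*

*(i) $P\le\kappa Q$, and*

*(ii) $A$ learns $C$ under $Q$.*

*In particular, $A$ run with accuracy $\varepsilon/\kappa$ learns $C$ under $P$ from $Q$. The distribution $Q$ does not depend on the target or on $s,\varepsilon,\delta$.*

**Proof.** Let $\Delta_n$ be the simplex of distributions on $X_n$. Let $G_n\subseteq\Delta_n$ consist of those under which $A$ learns $C$. By assumption, $\mathbf m_n\in G_n$.

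**Claim 1.** The set $\Delta_n\setminus G_n$ is a union of relatively open sets that can be listed effectively from $n$. Each is given by finitely many strict polynomial inequalities with rational coefficients.

*Proof.* Fix $s,\varepsilon,\delta$ and $c\in C_{n,s}$. There are finitely many runs $\omega$ of $A$, and we can compute them and their outputs $h_\omega$. A run with $t$ coin flips and example points $x_1,\dots,x_k$ has probability
$$p_\omega(Q)=2^{-t}Q(x_1)\cdots Q(x_k).$$
For each set $W$ of runs, form the *failure set*
$$\Big\{Q\in\Delta_n:\ Q(h_\omega\ne c)>\varepsilon\text{ for all }\omega\in W,\quad\sum_{\omega\in W}p_\omega(Q)>\delta\Big\}.$$
A distribution lies outside $G_n$ iff it lies in a failure set for some $s,\varepsilon,\delta,c,W$. These sets can be listed because $C$ is enumerable. □

For $j\ge1$, call $P\in\Delta_n$ *$j$-bad* if no $Q\in G_n$ satisfies $P\le2^jQ$.

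**Claim 2.** There is an algorithm that, on input $(n,j)$, outputs a rational $j$-bad distribution $P_{n,j}$ if any $j$-bad distribution exists, and otherwise does not halt.

*Proof.* By Claim 1, $G_n$ is compact. The distributions that are not $j$-bad form a projection of the compact set
$$\{(P,Q)\in\Delta_n\times G_n:P\le2^jQ\}.$$
So the $j$-bad distributions form a relatively open set. If it is nonempty, it contains a rational point.

By compactness, a rational $P$ is $j$-bad iff the polytope $\{Q\in\Delta_n:P\le2^jQ\}$ is covered by finitely many failure sets. Whether a given finite collection covers it is decidable, since the first-order theory of the real ordered field is decidable [T]. Search through all rational $P$ and all finite collections. □

Now put
$$\nu(x\mid n)=\sum_{j:\ P_{n,j}\text{ is defined}}\frac{P_{n,j}(x)}{j(j+1)}.$$
This function is enumerable and sums to at most one on $X_n$. By Lemma 1 there is an $a>0$, independent of both $n$ and $j$, such that
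$$P_{n,j}\le\frac{j(j+1)}{a}\,\mathbf m_n$$
whenever $P_{n,j}$ is defined.

Fix $j$ with $j(j+1)/a\le2^j$. If $P_{n,j}$ were defined for some $n$, then $P_{n,j}\le2^j\mathbf m_n$. Since $\mathbf m_n\in G_n$, it would not be $j$-bad. Hence there is no $j$-bad distribution at any length, and $\kappa=2^j$ satisfies (i) and (ii). Finally, (i) gives $P(h\ne c)\le\kappa\,Q(h\ne c)$. □

**Remark.** The algorithm is unchanged. If it is proper, or uses only positive examples, it keeps that property. The proof works for any recursive time bound and any recursively evaluable hypotheses.

**Remark.** Applying the theorem to $(P+\mathbf m_n)/2$ gives a $Q$ that dominates both $P$ and $\mathbf m_n$ up to the factor $2\kappa$. Training on this $Q$ therefore also retains the guarantee of [LV1] for the simple distributions.

### 2.2. A Characterization

**Definition.** A *predictor* consists of query points $q_1,\dots,q_t\in X_n$ and a circuit $\Gamma$. For a target $c$, it yields the hypothesis
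$$x\mapsto\Gamma(c(q_1),\dots,c(q_t),x).$$
A *plan* is a finite list of predictors, written out explicitly as a binary string. It *serves $c$ within $\eta$ under $P$* if at least one of its hypotheses $h$ has $P(h\ne c)\le\eta$.

For an integer $w\ge2$, let $\lambda_C(n,w)$ be the least $L$ with the following property. For every $P$ on $X_n$, some plan of length at most $L$ serves every $c\in C_{n,w}$ within $1/w$ under $P$.

The function $\lambda_C$ is nondecreasing in $w$. Querying all of $X_n$ shows that $\lambda_C(n,w)\le2^{O(n)}$.

**Theorem 2.** *For an enumerable class $C$, the following are equivalent.*

*(a) $C$ is polynomially learnable under $\mathbf m$.*

*(b) There is a polynomial learner which, for every $n$ and every $P$ on $X_n$, learns $C$ under $P$ from some $Q$.*

*(c) $\lambda_C(n,w)$ is bounded by a polynomial in $n$ and $w$.*

*(d) One polynomial learner, which is not given $y$, learns $C$ under $\mathbf m_{n,y}$ for all $n$ and $y$.*

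*(e) There are a polynomial learner and a polynomial $N$ such that the following holds for all $n,s,\varepsilon,\delta$, all $c\in C_{n,s}$, and all $P$ on $X_n$. Draw a sequence $S$ of $N(n,s,1/\varepsilon,1/\delta)$ independent unlabelled points from $P$, and give the learner examples from $\mathbf m_{n,S}$. Then $P(h\ne c)\le\varepsilon$ with probability at least $1-\delta$.*

Item (b) is noise-free DS-PAC learning. Item (e) gives one sampling rule for all classes and all distributions: condition $\mathbf m$ on unlabelled data.

We need three lemmas. The first is Adleman's argument for fixing random bits [A].

**Lemma 2.** *Let a learner, on a fixed input, run in time $T$ on a random sequence of example points whose law does not depend on the target. Suppose that, for every $c\in C_{n,w}$, it achieves $P(h\ne c)\le1/w$ with probability at least $1/2$. Then some plan of length polynomial in $n,w,T$ serves all of $C_{n,w}$ within $1/w$ under $P$. The polynomial depends only on the learner.*

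**Proof.** Draw $T$ example points and $T$ coin flips in advance. They determine a predictor of length polynomial in $n,T$, whose circuit simulates the learner on the labels and evaluates its output. Take $w+1$ independent such predictors. A given concept is unserved with probability at most $2^{-w-1}$, and there are fewer than $2^{w+1}$ concepts. □

For the converse, the learner will read a plan from its examples. A plan may be much longer than one example, and almost all examples will have nothing to do with it. We use the following result.

**List Decoding Theorem** [Su, GS]. *Given $M$ distinct points of $\mathbb F^2$, where $\mathbb F=GF(2^\ell)$, and positive integers $B,t$ with $t^2>BM$, one can list all polynomials of degree at most $B$ whose graphs contain at least $t$ of the points. The time is polynomial in $M,B,\ell$.*

Put $\ell=\lfloor n/2\rfloor$. Identify $\mathbb F$ with $\{0,1\}^\ell$, using an irreducible polynomial constructed in deterministic polynomial time [Sh]. Regard a pair of field elements as a point of $X_n$, appending a zero if $n$ is odd.

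**Definition.** For a plan $\pi=\pi_0\cdots\pi_{L-1}$, let
$$p_\pi(Z)=Z^L+\sum_{i<L}\pi_iZ^i\in\mathbb F[Z].$$
The *signal* $\sigma_\pi$ is the equal mixture of two distributions on $X_n$. One is uniform on the graph of $p_\pi$. The other is uniform on the set of query points of $\pi$, or on $\{0^n\}$ if there are none.

**Lemma 3.** *There is an algorithm that receives $n,\varepsilon,\delta$, a positive integer $B$, and examples of an arbitrary function $c$ from an arbitrary $Q$, and runs in time polynomial in $n,B,1/\varepsilon,1/\delta$. It achieves $Q(h\ne c)\le\varepsilon$ with probability at least $1-\delta$ in each of these cases:*

*(i) $2^n\le B$;*

*(ii) some plan $\pi$ of length at most $B$ serves $c$ within $\varepsilon/4$ under $Q$ and satisfies $\sigma_\pi\le BQ$.*

**Proof.** Put $t=16B^2/\delta$ and $M=8Bt$, so that $t^2>BM$. If $2^\ell<2t$, then $2^n<8t^2$, and we memorize. This covers case (i). Otherwise we proceed as follows.

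**Learning Algorithm.**

(1) Draw $M$ examples, and read the first $2\ell$ bits of each as a point of $\mathbb F^2$. List the polynomials of degree at most $B$ through at least $t$ distinct such points. For each that has the form $p_{\pi'}$, keep the plan $\pi'$.

(2) Draw $6B^3/\delta$ more examples. For each predictor in a kept plan whose query points have all appeared, form its hypothesis. Let $H$ consist of these hypotheses and the zero function.

(3) Draw $\lceil8\varepsilon^{-2}\ln(6|H|/\delta)\rceil$ more examples. Output a member of $H$ with the fewest mistakes on them.

The time is polynomial by the List Decoding Theorem. Let $\pi$ be as in (ii).

Each point of the graph of $p_\pi$ has $Q$-probability at least $1/(2B2^\ell)$. As long as fewer than $t\le2^\ell/2$ of these points have appeared, the next example is a new one with probability at least $1/(4B)$. Since $M/(4B)=2t$, the Chernoff bound shows that step (1) keeps $\pi$, except with probability $e^{-t/4}\le\delta/3$.

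The plan $\pi$ has at most $B$ query points, each of probability at least $1/(2B^2)$. Step (2) misses one of them with probability at most $Be^{-3B/\delta}\le\delta/3$.

If neither failure occurs, $H$ contains a hypothesis of error at most $\varepsilon/4$. By Hoeffding's inequality, step (3) estimates all errors within $\varepsilon/4$, except with probability $\delta/3$. The output then has error at most $3\varepsilon/4$. □

It remains to give the signal of a good plan large probability under $\mathbf m$. We cannot simply search for a good plan, since we never know when the enumeration of $C_{n,w}$ has finished. We use halving with a small sample of the surviving plans, in the manner of [BCGKT].

**Lemma 4.** *Let $C$ be enumerable. Given $n,w,L$ with $L\ge\lambda_C(n,w)$, and a rational distribution $R$ on $X_n$, one can effectively enumerate at most $(L+1)(w+1)$ plans of length at most $L$ such that each $c\in C_{n,w}$ is served by one of them within $1/w$ under $R$.*

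**Proof.** Call each $c_{n,r}$ with $|r|\le w$ a *candidate*, whether admissible or not. It is decidable whether a plan serves a candidate within $1/w$ under $R$. Maintain a set $V$, which initially holds all plans of length at most $L$.

In each round, call a candidate *popular* if at least half of the plans in $V$ serve it. By the union bound of Lemma 2, some $w+1$ members of $V$ together serve all popular candidates. Find such members by search and output them. Then enumerate $C_{n,w}$ from the start, waiting for a concept served by none of the plans output so far. Such a concept is not popular. Delete from $V$ all plans that do not serve it, and begin the next round.

Each deletion removes more than half of $V$. Initially $|V|<2^{L+1}$, and a plan serving all of $C_{n,w}$ is never deleted. So there are at most $L+1$ rounds. The last one waits forever, which means that every concept is served. □

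**Proof of Theorem 2.** Theorem 1 gives (a) ⇒ (b). Lemma 2, with $s=w$, $\varepsilon=1/w$ and $\delta=1/2$, gives (b) ⇒ (c) and (e) ⇒ (c). Taking $y$ empty gives (d) ⇒ (a). Two implications remain.

*(c) ⇒ (d).* Let $L=L(n,w)$ be an integer polynomial bounding $\lambda_C$. Put $J=bn^2w$, with $b$ from Lemma 1. Let $\mathbf m^\tau$ be the rational approximation to $\mathbf m$ at stage $\tau$.

Given $n,y,w$ and $1\le i\le J$, wait for the first $\tau$ with $\mathbf m^\tau(X_n\mid y)>i/J$. If there is one, let $R_i$ be the normalized restriction of $\mathbf m^\tau(\cdot\mid y)$ to $X_n$, and let $\Pi(n,y,w,i)$ be the set of plans that Lemma 4 enumerates for $R_i$. Otherwise let this set be empty. Define
$$\nu(x\mid n,y)=\sum_{w\ge2}\frac1{w^2J(L+1)(w+1)}\sum_{i=1}^{J}\ \sum_{\pi\in\Pi(n,y,w,i)}\sigma_\pi(x).$$
This function is enumerable and sums to at most one on $X_n$. By Lemma 1 there is an integer polynomial $B(n,w)\ge L(n,w)$, independent of $y$, such that
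$$\sigma_\pi\le B(n,w)\,\mathbf m_{n,y}\qquad\text{for all }i\text{ and all }\pi\in\Pi(n,y,w,i).\tag{1}$$

Write $Z=\mathbf m(X_n\mid y)$, so that $w/J\le Z\le1$. Take the largest $i$ with $i/J<Z$. Then $1\le i\le J$, and $R_i$ is defined. At the corresponding stage, the mass still to be enumerated in $X_n$ is at most $1/J\le Z/w$. Therefore
$$\mathbf m_{n,y}(E)\le R_i(E)+1/w\qquad\text{for all }E\subseteq X_n.\tag{2}$$

Given $s$ and $\varepsilon$, put $w=\max(s,8/\varepsilon)$ and run the algorithm of Lemma 3 with $B=B(n,w)$. By Lemma 4 and (2), some $\pi\in\Pi(n,y,w,i)$ serves the target within $2/w\le\varepsilon/4$ under $\mathbf m_{n,y}$. By (1), case (ii) of Lemma 3 applies. The learner needs to know neither $y$ nor $i$.

*(d) ⇒ (e).* Let $U_S$ be the empirical distribution of $S$. By Lemma 1 there is an integer $k$ with $U_S\le k\,\mathbf m_{n,S}$ for all $n,S$. Run the learner of (d) with accuracy $\varepsilon/(2k)$ and confidence parameter $\delta/2$. With probability at least $1-\delta/2$, it achieves $U_S(h\ne c)\le\varepsilon/2$.

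Its time bound $T$ does not depend on $S$ or on the number $N$ of points in $S$. It has fewer than $2^{T+1}$ possible outputs. A fixed circuit with $P$-error above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-\varepsilon N/8}$. For $N=(8/\varepsilon)(T+1+2/\delta)$, the sum of these probabilities is at most $\delta/2$. □

**Remark.** Condition (c) does not mention $\mathbf m$. So polynomial learnability of an enumerable class under $\mathbf m$ does not depend on which universal distribution is chosen.

### 2.3. Hidden Halfspaces

A class can be learned by linear programming if an efficiently computable map turns its concepts into halfspaces. Under $\mathbf m$, it is enough that the map exists.

**Theorem 3.** *Let $C$ be enumerable, with polynomial time evaluation. Suppose there is a polynomial $d=d(n,s)$ such that, for all $n,s$, there are maps*
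$$v:C_{n,s}\to\{-2^d,\dots,2^d\}^d,\qquad\phi:X_n\to\mathbb R^d$$
*with $(2c(x)-1)\langle v(c),\phi(x)\rangle>0$ for all $c$ and $x$. Then $C$ is polynomially learnable under $\mathbf m$. No algorithm for $v$ or $\phi$ is assumed.*

**Proof.** We use two standard results. First, rational systems of linear inequalities can be solved in deterministic polynomial time [Kh]. Second, we use the $\varepsilon$-net theorem for halfspaces [HW, BEHW]. For $\beta\le1/2$, draw $N(d,\beta)=O((d/\beta)\log(1/\beta))$ vectors from any distribution on $\mathbb R^d$. With probability at least $1-\beta$, every vector that has positive inner product with all of them has positive inner product with a fresh vector with probability at least $1-\beta$.

We verify (c). Fix $n,w,P$, and put $d=d(n,w)$. Write $\bar c=2c-1$, and set
$$\eta=\frac1{8w},\qquad p=N(d,\eta),\qquad\beta=\frac1{16p},\qquad t=N(d,\beta).$$
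Let $E\subseteq C_{n,w}$ be nonempty. Independently, draw $c_1,\dots,c_t,c$ uniformly from $E$ and $x_1,\dots,x_p$ from $P$.

We first construct a substitute for $\phi$. For $x\in X_n$, let $\psi(x)$ be the solution that the linear programming algorithm returns for
$$\bar c_j(x)\langle v(c_j),\psi\rangle\ge1\qquad(1\le j\le t).$$
The system is feasible, since a positive multiple of $\phi(x)$ solves it. With the $c_j$ and $v(c_j)$ wired in, $\psi$ is computed by a circuit of polynomial size.

For fixed $x$, apply the net theorem to the random vector $\bar c(x)v(c)$. It gives
$$\Pr\big[\bar c(x)\langle v(c),\psi(x)\rangle\le0\big]\le2\beta.$$
So, with probability at least $1-2\beta p=7/8$, a positive multiple of $v(c)$ solves the system
$$\bar c(x_i)\langle z,\psi(x_i)\rangle\ge1\qquad(1\le i\le p)\tag{3}$$
in the unknown $z$.

Next fix $c_1,\dots,c_t,c$, and apply the net theorem to $\bar c(x)\psi(x)$ with $x$ drawn from $P$. With probability at least $1-\eta\ge7/8$, every solution $z$ of (3) gives a hypothesis $[\langle z,\psi(x)\rangle>0]$ of error at most $\eta$.

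Consider the predictor that queries $x_1,\dots,x_p$, solves (3), and evaluates this hypothesis. It returns zero if (3) is infeasible. It has polynomial length, is independent of $c$, and serves $c$ within $1/w$ with probability at least $3/4$. So some fixed such predictor serves at least three quarters of $E$. Start with $E=C_{n,w}$ and repeat on the unserved concepts. After at most $w+1$ repetitions we have the required plan. □

**Remark.** Disjunctions and decision lists over a fixed pool of polynomially many functions have such embeddings. There are only polynomially many objects of logarithmic Kolmogorov complexity. So Theorem 3 covers $\log n$-DNF [LV1], $\log n$-decision lists [CB], and automata of logarithmic complexity [PH], on $X_n$ and with circuits as hypotheses. Unlike those results, it does not require the features to be simple or efficiently computable.

### 2.4. Limits of Completeness

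Write $x\in X_n$ as $zu$ with $|z|=\ell=\lfloor n/2\rfloor$. The strings with prefix $z$ form the *block* $Y_z$.

**Lemma 5.** *If every concept of $C$ on $X_n$ vanishes outside a set of $D_n$-probability $O(n^22^{-n/2})$, with one constant for the whole class, then $C$ is polynomially learnable under $D$.*

**Proof.** If $\varepsilon$ is at least this bound, output zero. Otherwise $2^n$ is polynomial in $n/\varepsilon$, and we memorize. □

By *one-way functions* we mean functions that are one-way against circuits of polynomial size. They yield *pseudorandom functions* [HILL, GGM]. These are functions $f_\alpha:\{0,1\}^{|\alpha|}\to\{0,1\}$, computable in polynomial time from the key $\alpha$ and the argument. Every polynomial size family of oracle circuits distinguishes $f_\alpha$, for random $\alpha$, from a random function with advantage tending to zero. We pad short arguments with zeros. For $|\alpha|\ge n$, define
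$$e_{z,\alpha}(z'u)=[z'=z]\,f_\alpha(u),$$
with representation $z\alpha$. Shorter representations denote the zero function and are inadmissible.

**Theorem 4.** *(i) There is a class, whose inadmissible pairs are recursively enumerable, that satisfies (a) of Theorem 2 but neither (b) nor (c).*

*(ii) Assume one-way functions exist. There is a class, with decidable admissibility and polynomial time evaluation, that is polynomially learnable under $\mathbf m$ but that no polynomial learner learns under all $P$. This holds even if the learner has examples from $P$, examples from $\mathbf m_n$, and adaptive membership queries.*

**Proof.** (i) Let $g_n$ be the first function on $n-\ell$ bits of maximum circuit size. It is computable from $n$, and by counting its circuit size is $2^{\Omega(n)}$. For $|z|=\ell$, put $c_{n,z}(z'u)=[z'=z]\,g_n(u)$. Declare $(n,z)$ admissible iff $\mathbf m(Y_z)\le2^{-\ell}$. All other representations denote zero and are inadmissible.

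Inadmissibility is recursively enumerable, and at each length some $z$ is admissible. Lemmas 1(i) and 5 give (a).

Suppose (c) holds. Then, under every distribution on $u$, some circuit of a fixed polynomial size computes $g_n$ with error at most $1/3$. By the minimax theorem, some distribution on these circuits is correct at each $u$ with probability at least $2/3$. By Hoeffding's inequality, the majority of some $O(n)$ of them computes $g_n$ exactly, a contradiction. Lemma 2 does not use enumerability, so (b) fails too.

(ii) A *table* $\theta$ assigns a key $\theta(z)\in\{0,1\}^n$ to each prefix $z$. A *guesser* is a probabilistic oracle circuit with input $(z,u)$, whose queries at the point $u$ are answered by zero. Its *score* on $\theta$ is the probability, for uniform $z,u$, that with oracle $f_{\theta(z)}$ it outputs $f_{\theta(z)}(u)$.

Let $\theta_n$ be the first table that maximizes the least size of a guesser with score at least $3/4$. It is computable by exhaustive search. The admissible concepts on $X_n$ are the $e_{z,\theta_n(z)}$.

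This least size is superpolynomial. Indeed, fix a polynomial size bound and let $n$ be large. By pseudorandomness, for every guesser within the bound and every $z$, the success probability for a random key is at most $5/8$. By Hoeffding's inequality, the guesser scores at least $3/4$ on a random table with probability at most $\exp(-2^\ell/32)$. There are only $2^{n^{O(1)}}$ such guessers, so some table defeats them all.

Under any $P$, at most $w$ blocks have probability above $1/w$. The concepts of these blocks, with the zero function, form a plan serving every concept within $1/w$. By Theorem 2, the class is polynomially learnable under $\mathbf m$.

Suppose a learner as in (ii) exists. On input $(z,u)$, simulate it with $s=2n$, $\varepsilon=\delta=1/10$, and $P$ uniform on $Y_z$. Obtain all labels from the oracle, and output $h(zu)$. A faithful run is independent of $u$, so it needs the oracle at $u$ with probability $o(1)$. The score is therefore at least $0.81-o(1)$. The points drawn from $\mathbf m_n$ are independent of $(z,u)$, and by averaging they can be fixed without lowering the score. We obtain a guesser of polynomial size with score above $3/4$, a contradiction. □

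**Remark.** The class in (ii) satisfies the hypothesis of Theorem 3 with three nonzero coordinates. Number its disjoint concepts $1,2,\dots$. Let $j$ be the number of the concept containing $x$, or zero if there is none. Concept $i$ is then given by $1-2(j-i)^2>0$, which is linear in $(1,j,j^2)$. So, if one-way functions exist, Theorem 3 fails in Valiant's model even with membership queries.

## 3. Computable Distributions

**Definition.** A *polynomial space class* is one whose evaluation map and admissibility are both computable in space polynomial in $n+|r|$.

Formulas, automata, decision trees and circuits are examples. Because condition (c) is finite at each length, one computable distribution can play the role of $\mathbf m$ for all these classes.

**Theorem 5.** *There is a family $\mu=(\mu_n)$ of rational distributions, whose tables are computable from $n$ in space $2^{O(n)}$, such that a polynomial space class is polynomially learnable under $\mu$ iff it is polynomially learnable under $\mathbf m$. For these classes, learnability under $\mu$ is thus equivalent to each of (a)–(e).*

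**Proof.** List the pairs of programs for a fixed universal machine so that each pair occurs infinitely often. Let $C^i$ be the class whose evaluation and admissibility are given by the $i$th pair, restricted to $(n+|r|)^i$ cells. An overflow or a loop counts as the answer zero. Every polynomial space class is some $C^i$.

Fix $n$. Call a pair $(i,k)$ of positive integers *affordable* if $(n+2^k)^i\le2^n$. This implies $i,k\le n$. For an affordable pair and a rational distribution $R$, let $\pi(i,k,R)$ be the first shortest plan that serves all of $C^i_{n,2^k}$ within $2^{-k}$ under $R$. Its length is $2^{O(n)}$.

We build $\mu_n$ in layers. The first layer holds the hardest distributions. Each later layer holds signals for learning under the layers before it.

Call $R$ a *grid distribution* if its probabilities are multiples of $4^{-n}$. Let $P_{i,k}$ be the first grid distribution maximizing $|\pi(i,k,R)|$. Given any $P$, round its probabilities down to the grid and put the remainder on one point. The resulting $R$ satisfies $P(E)\le R(E)+2^{-n}$ for all $E$. Hence, for affordable pairs with $k\ge2$,
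$$\lambda_{C^i}(n,2^{k-1})\le|\pi(i,k,P_{i,k})|.\tag{4}$$

Let $\rho_0$ be the average of the $P_{i,k}$ over the affordable pairs. For $k=1,\dots,n$ in turn, put
$$R_k=\frac1{1-2^{-k}}\sum_{j=0}^{k-1}2^{-j-1}\rho_j,$$
and let $\rho_k$ be the average of the signals $\sigma_{\pi(i,k,R_k)}$ over those $i$ for which $(i,k)$ is affordable. An empty average means the uniform distribution. Finally, put
$$\mu_n=\sum_{j=0}^{n-1}2^{-j-1}\rho_j+2^{-n}\rho_n.$$
All probabilities that occur have a common denominator of $n^{O(1)}$ bits. Every search is over objects of length $2^{O(n)}$, each of which can be tested in space $2^{O(n)}$. This proves the space bound.

For each affordable pair and each $E\subseteq X_n$, the construction gives
$$P_{i,k}\le2n^2\mu_n,\qquad\sigma_{\pi(i,k,R_k)}\le n2^{k+1}\mu_n,\qquad\mu_n(E)\le R_k(E)+2^{-k}.\tag{5}$$

Suppose $C^i$ is polynomially learnable under $\mu$. For an affordable pair, run its learner with $s=2^k$, $\varepsilon=2^{-k}/(2n^2)$ and $\delta=1/2$. By (5), it achieves error at most $2^{-k}$ under $P_{i,k}$ with probability at least $1/2$. Lemma 2 and (4) then bound $\lambda_{C^i}(n,2^{k-1})$ by a polynomial in $n$ and $2^k$. For an unaffordable pair, $2^n<(n+2^k)^i$, so the trivial bound $2^{O(n)}$ is such a polynomial. By monotonicity (c) holds, and Theorem 2 gives learnability under $\mathbf m$.

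Conversely, suppose $C^i$ is polynomially learnable under $\mathbf m$. By Theorem 2, an integer polynomial $L$ bounds $\lambda_{C^i}$. Given $s,\varepsilon$, let $w=2^k$ be the least power of two with $w\ge\max(s,8/\varepsilon)$. Run the algorithm of Lemma 3 with
$$B=\max\{L(n,w),\ 2nw,\ (n+w)^i\}.$$
If $(i,k)$ is unaffordable, case (i) of that lemma applies. Otherwise, (5) shows that $\pi(i,k,R_k)$ satisfies case (ii) for $Q=\mu_n$. □

The exponential space bound cannot be improved under a standard assumption.

**Theorem 6.** *Assume one-way functions exist. Let $D=(D_n)$ be a family for which a machine, given $x\in X_n$, computes a binary fraction within $4^{-n}$ of $D_n(x)$ in space $2^{o(n)}$. Then some polynomial space class, with polynomial time evaluation, is polynomially learnable under $D$ but not under $\mathbf m$.*

**Proof.** Let $z_n$ be the first prefix whose block has the least computed probability. The computed probability of a block is within $2^{-n}$ of its true value, so
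$$D_n(Y_{z_n})\le2^{-\ell}+2^{1-n}.$$
Let $t(n)=2^{o(n)}$ be the maximum of $n$ and the space used by the machine on $X_n$, output included. Declare $e_{z,\alpha}$ admissible iff $z=z_n$ and $|\alpha|\ge t(n)$.

Admissibility is decidable in space polynomial in $n+|\alpha|$. Simulate the machine on each $x\in X_n$ within $|\alpha|$ cells, reject on overflow, and otherwise compute $z_n$. By Lemma 5, the class is polynomially learnable under $D$.

Suppose it is also polynomially learnable under $\mathbf m$. Write $t=t(n)$, and apply (c) with $w=2t$ and $P$ uniform on $Y_{z_n}$. We obtain a plan of length $L\le t^{O(1)}=2^{o(n)}$ that serves every $e_{z_n,\alpha}$ with $|\alpha|=t$ within $1/(2t)$.

Given an oracle $f$ on $t$ bits, form the plan's hypotheses for the target $z'u\mapsto[z'=z_n]f(u)$. Draw $t$ uniform points from $Y_{z_n}$, and accept if some hypothesis is correct on all of them.

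If $f=f_\alpha$, this test accepts with probability at least $1/2$. Now let $f$ be random. The test points are distinct and different from the query points, except with probability at most $t(L+t)2^{-(n-\ell)}$. When they are, the test accepts with probability at most $L2^{-t}$. Both quantities tend to zero. The test has circuits of size polynomial in $t$, and $t(n)$ takes infinitely many values. This contradicts pseudorandomness. □

**Remark.** Theorem 6 applies to every distribution samplable in polynomial time. It also applies to the time-bounded distributions $\mathbf m_{<t>}$ of [LV1], restricted to $X_n$, for each fixed polynomial $t$. If one-way functions exist, none of these has the same learnable classes as $\mathbf m$.

## 4. Concluding Remarks

The model of [LV1] restricts the test distribution and changes the training distribution. For enumerable classes, the restriction turns out to gain nothing. The classes learnable under $\mathbf m$ are exactly those learnable under all distributions, once the training distribution may be chosen without knowledge of the target. In particular, to show that such a class is not learnable under $\mathbf m$, it suffices to exhibit a family of distributions, however complex, under which it has no plans of polynomial length.

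Two questions remain. Theorem 1 preserves proper learning, but the converse in Theorem 2 uses circuits as hypotheses. Does the converse hold for proper learning? Also, the class in Theorem 6 uses polynomial space to decide admissibility. Can the distribution of Theorem 5 be made cheaper when admissibility and evaluation both take polynomial time?
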